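# On Learning Higher-Order Discrete Graphical Models from Pairwise Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a discrete graphical model with factors of order three or more can be reconstructed, graph and factors both, from its two-variable marginals. These marginals are not sufficient statistics, and some pairwise model always reproduces them.

We first show that, under a connectivity condition on the graph, the answer is yes for almost every parameter value. Among hierarchical models on all graphs, the true model is the unique one with the fewest parameters that matches the marginals, and its factors are rational functions of them. The order and strength of the factors are unrestricted. We then verify the condition for every finite-range lattice on suitable large tori of dimension at least two, and for every bounded-degree graph superposed with a sufficiently good expander.

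## 1 Introduction

**Pairwise fits to higher-order models.** Jalali, Ravikumar, Vasuki and Sanghavi [12] studied group-sparse pairwise logistic regression on data from a Markov random field (MRF) with higher-order factors. They treat these factors as noise. If the factors are small and an incoherence condition holds, a large enough penalty removes the false edges they create.

We ask whether the false edges can instead be decoded. *Does the pairwise fit determine the higher-order model that produced it?* The pairwise maximum likelihood fit carries exactly the same information as the two-variable marginals, so this is a question about those marginals.

A bounded-degree model on $p$ variables has $O(p)$ parameters and order $p^2$ pairwise marginals. This count does not settle the question, since a three-way factor can be undetectable in an arbitrarily large sparse graph (Section 5). It also says nothing about isolated second solutions, or about solutions on other graphs.

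**Our Results: General graphs.** We give a combinatorial condition, *peelability*, under which a generic hierarchical model is the unique most parsimonious explanation of its pairwise marginals (Theorem 1). Competing models may have any graph and may contain hidden variables. Hence the graph and all factors can be estimated consistently without ever observing three variables together. We also show that the nodewise regressions of [12], with the penalty removed, almost always contain false edges on these graphs, and that they determine the factors locally.

**Our Results: Lattices and expanders.** Theorem 2 establishes peelability for large periodic lattices with any finite neighborhood system, such as the eight-neighbor grid of image analysis. It does the same for any bounded-degree graph superposed with a good expander. Our results concern identifiability and consistency. We do not obtain an efficient algorithm or a sample size bound uniform in $p$.

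**Existing approaches.** Classically, a hierarchical model is determined by its marginals on the sets that carry factors [15]. General structure learning methods [4, 10, 14, 21] likewise observe at least that many variables jointly. Pairwise statistics reveal the graph when it is a tree [6] or has singleton separators (Loh and Wainwright [16]). For other graphs, [16] adds higher-order statistics. Jayakumar et al. [13] learn Ising models efficiently from moments above the order of the interactions, whereas we work below that order. Ibrahim and Fu [11] recover low-rank latent class distributions from pairwise marginals. A recent review [17] describes reconstruction from low-order marginals as ill-posed in general, with parsimony favoring the lower-order model. On our graphs, parsimony measured by parameter count selects the higher-order truth.

Our proofs borrow several ideas. From rigidity theory we take induction by adding one vertex [20], and the use of a linear certificate and algebraic independence to prove global uniqueness [7, 9]. Our exposure condition resembles the "no conic at infinity" condition of [7]. The certificate concerns the prolongation [19] of a tangent space. Lemma 2 uses the universality of two-site gates [5].

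## 2 Problem Setup and Notation

**Hierarchical models.** Each $X_s$, $s\in V=\{1,\dots,p\}$, takes values in $[m]$, with $m\ge2$. A family $\mathcal C$ of nonempty subsets of $V$ is *hierarchical* if it contains all singletons and is closed under taking nonempty subsets. Its two-element members are the edges of its graph $G$, and $\mathcal N(r)$ is the neighborhood of $r$. As in [12], let

$$\mathbb P_\theta(x)\propto\exp\Big\{\sum_{C\in\mathcal C}\ \sum_{v\in[m-1]^{C}}\theta_{C;v}\,\mathcal I[x_C=v]\Big\}.\tag{1}$$

There are $D(\mathcal C)=\sum_C(m-1)^{|C|}$ parameters. Put $\psi=e^\theta$ entrywise. The probabilities are rational functions of $\psi$ over $\mathbb Q$. By Möbius inversion, $\psi$ is also a rational function of the probabilities.

### 2.1 Notation

An index $\alpha=(s,j)$, with $j\in[m-1]$, *belongs to* node $s$. Write $I_\alpha=\mathcal I[x_s=j]$ and $\bar I_\alpha=I_\alpha-\mathbb EI_\alpha$. The pairwise marginals are equivalent to the array

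$$\mu_{\alpha\beta}=\mathbb E[I_\alpha I_\beta].$$

Let $\mathcal L(\mathcal C)$ be the space of sums of functions of $x_C$, $C\in\mathcal C$. The constant $1$ and the indicators in (1) form a basis of it. The family $\mathcal C-r$ consists of the members of $\mathcal C$ that avoid $r$.

### 2.2 Model Selection from Pairwise Marginals

Suppose we have $n$ independent observations of each pair of variables. Different pairs may use the same samples or different ones. Let $\hat\mu$ be the empirical array. For a tolerance $\tau_n$, we choose among all hierarchical families on $V$:

$$\hat{\mathcal C}\in\arg\min\Big\{D(\mathcal C'):\ \inf_\theta\|\mu_{\mathcal C'}(\theta)-\hat\mu\|_\infty\le\tau_n\Big\}.\tag{2}$$

## 3 Higher-Order Models on Peelable Graphs

Let $N=\{s_1,\dots,s_k\}$ be a set of nodes in a graph. A *ladder of length $\ell$ at $N$* is a collection of disjoint connected node sets $B_{i,j}$, for $1\le i\le k$ and $0\le j\le\ell$, such that:

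- $s_i\in B_{i,0}$;
- an edge joins $B_{i,j-1}$ to $B_{i,j}$ for every $i$ and every $j\ge1$;
- $\bigcup_iB_{i,j}$ is connected for every $j\ge1$.

An example is a grid whose first column is $N$. We call $N$ *anchored* if it is empty or has a ladder of length $m^{4k}$.

### 3.1 Assumptions

**(A1) Hierarchy:** The true distribution $\mathbb P_{\theta^*}$ has the form (1), with $\mathcal C$ hierarchical. Write $D=D(\mathcal C)$, $\psi^*=e^{\theta^*}$ and $\mu^*=\mu(\theta^*)$.

**(A2) Peelability:** $G$ can be reduced to a triangle-free graph by deleting nodes one at a time, so that the current neighborhood of each deleted node is anchored in the graph that remains.

**(A3) Genericity:** The entries of $\psi^*$ are algebraically independent over $\mathbb Q$.

Assumption (A3) excludes only a Lebesgue null set. A rational function over $\mathbb Q$ that is nonzero somewhere is nonzero at every generic point.

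### 3.2 Main Theorem

**Theorem 1.** *Suppose (A1)–(A3) hold.*

*(a) Consider any hierarchical model $(\mathcal C',\theta')$ on a node set $V'\supseteq V$, with $D(\mathcal C')\le D$, whose pairwise marginals on $V$ equal $\mu^*$. Then its marginal on $V$ is $\mathbb P_{\theta^*}$. If $V'=V$, then $\mathcal C'=\mathcal C$ and $\theta'=\theta^*$.*

*(b) There is a rational map $\rho$ over $\mathbb Q$, depending only on $\mathcal C$ and $m$, such that $\psi^*=\rho(\mu^*)$.*

The proof rests on a linear certificate. A *flex* of $(\mathcal C,\mathbb P)$ is a family of mean-zero functions $f_\alpha\in\mathcal L(\mathcal C)$, one for each index, such that

$$R_{\alpha\beta\gamma}:=\mathbb E[f_\alpha I_\beta I_\gamma]$$

is symmetric in its three indices and vanishes whenever two of them belong to the same node. We call $(\mathcal C,\mathbb P)$ *stiff* if its only flex is zero. Three facts follow from the definition.

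**(F1)** Since $\mathbb E[f_\alpha I_\beta]=R_{\alpha\beta\beta}=0$, we have $R_{\alpha\beta\gamma}=\mathbb E[f_\alpha\bar I_\beta\bar I_\gamma]$.

**(F2)** In a stiff model, any $f\in\mathcal L(\mathcal C)$ orthogonal to $1$ and to all $I_\beta I_\gamma$ is zero. Indeed, placing $f$ at one index and $0$ at the others gives a flex. Thus the Jacobian of $\theta\mapsto\mu$ has rank $D(\mathcal C)$.

**(F3)** Stiffness says that a matrix with entries in $\mathbb Q(\psi)$ has full column rank. If it holds at one parameter value, it holds at all generic ones.

**Lemma 1 (Triangle-Free Graphs).** *If $G$ is triangle-free, the model is stiff at the uniform distribution.*

*Proof.* All members of $\mathcal C$ have size at most two. Each $f_\alpha$ is orthogonal to $1$ and to every $I_\beta$, so it is a combination of products $\bar I_\beta\bar I_\gamma$ along edges. By (F1) and independence, $R_{\alpha\beta\gamma}\ne0$ requires the nodes of $\beta$ and $\gamma$ to be adjacent. By symmetry, it requires a triangle. Hence $R=0$, and each $f_\alpha$ is orthogonal to itself. □

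We next measure how much single variables reveal about a set $N$. For each index $\gamma$, define the vector

$$o_\gamma(z)=\operatorname{Cov}\big(\mathcal I[X_N=z],\,I_\gamma\big),\qquad z\in[m]^N.$$

It lies in the space $U$ of vectors whose entries sum to zero. We call $N$ *exposed* if no nonzero quadratic form on $U$ vanishes at all the $o_\gamma$. In that case the $o_\gamma$ span $U$, since otherwise the square of a nonzero linear form would vanish at all of them.

**Lemma 2 (Exposure).** *An anchored set is exposed at generic parameters.*

*Proof.* The empty set is trivially exposed, so let $k=|N|\ge1$ and $q=m^k$. Exposure is a rank condition, so one parameter value suffices. Consider weights $\prod_{(s,t)}w_{st}(x_s,x_t)$ on the edges of the graph, normalized to have total mass one. Positive $w$ give members of the model, and the $o_\gamma$ are rational in $w$. It is therefore enough to make one maximal minor nonzero at some complex $w$ with nonzero total mass.

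*Transfer matrices.* Put the weight $\mathcal I[x_s=x_t]$ on a spanning tree of each $B_{i,j}$. Leave free the weight of one edge between $B_{i,j-1}$ and $B_{i,j}$. For each $j\ge1$, also leave free the weights of $k-1$ edges joining $B_{1,j},\dots,B_{k,j}$ in a tree. Set all other weights to $1$.

Stage $j$ of the ladder now has a state $z_j\in[m]^k$, with $z_0=x_N$. A sequence of states has weight proportional to $\prod_jT_j(z_{j-1},z_j)$, where

$$T_j=(A_{1,j}\otimes\cdots\otimes A_{k,j})\,\Delta_j.$$

The $A_{i,j}$ are arbitrary $m\times m$ matrices, and $\Delta_j$ is a product of arbitrary diagonal two-site matrices along a tree on $[k]$. The invertible matrices of this form make up an irreducible set $\mathcal T_j$ containing the identity.

*The Zariski-closed group generated by $\mathcal T_j$ is $GL_q(\mathbb C)$.* Let $\mathfrak g$ be its Lie algebra. Write $\mathfrak{gl}_q=\bigoplus_{J\subseteq[k]}\mathfrak s_J$, where $\mathfrak s_J$ is spanned by tensor products with traceless factors in the positions $J$ and the identity elsewhere. Under conjugation by $GL_m^k$, these spaces are irreducible and pairwise non-isomorphic. So $\mathfrak g$ is a sum of some of them.

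This sum includes every $J$ with $|J|\le1$ and, because of $\Delta_j$, every tree edge. The group thus contains all invertible two-site operators on tree edges, including the swaps. The swaps generate all permutations of positions, so every $J$ of size two occurs. Finally, for $i\in J$ and $i'\notin J$, the bracket $[\mathfrak s_J,\mathfrak s_{\{i,i'\}}]$ contains a nonzero element of $\mathfrak s_{J\cup\{i'\}}$. By induction, every $J$ occurs.

*Products over $q^2$ consecutive stages are Zariski dense in $GL_q$.* Let $Y_t$ be the closure of $\mathcal T_{j+1}\cdots\mathcal T_{j+t}$ in $GL_q$, with $Y_0=\{\mathrm{Id}\}$. These sets are irreducible and increasing. If $Y_t=Y_{t-1}$, then $Y_{t-1}T=Y_{t-1}$ for all $T\in\mathcal T_{j+t}$. The stabilizer of $Y_{t-1}$ is a closed group, so then $Y_{t-1}=GL_q$. Otherwise the dimension increases. Hence $Y_{q^2}=GL_q$.

*Choice of weights.* The quadratic forms on $U$ form a space of dimension $h=\binom q2$. Keep the first $(h+1)q^2\le q^4$ stages, and group them into blocks of length $q^2$ with products $M_1,\dots,M_{h+1}$. For $t\le h$, choose $u_t\in B_{1,tq^2}$ and put $\gamma_t=(u_t,1)$. The minor given by $o_{\gamma_1},\dots,o_{\gamma_h}$ is a rational function of the $M_t$. By density, we may test it at arbitrary invertible matrices $F_t=M_1\cdots M_t$.

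Take $F_{h+1}=\mathrm{Id}$, so that the total mass is $q$. Let $\Pi$ be the diagonal projection onto the states whose first coordinate is $1$. The event $\{X_N=z,\ X_{u_t}=1\}$ has unnormalized weight $(F_t\Pi F_t^{-1}\mathbf 1)(z)$.

Let $b_1,\dots,b_h$ list the vectors $e_z-e_{z'}$, one for each unordered pair of states. Since $b_t$ and $\mathbf 1-b_t$ are linearly independent, we can choose $F_t^{-1}$ to send the first into the range of $\Pi$ and the second into its kernel. Then $F_t\Pi F_t^{-1}\mathbf 1=b_t$. Its entries sum to zero, so $o_{\gamma_t}=b_t/q$. By polarization, a quadratic form on $U$ vanishing at every $e_z-e_{z'}$ is zero. The minor is therefore nonzero. □

**Lemma 3 (Adding a Node).** *Suppose $(\mathcal C-r,\mathbb P_0)$ is stiff and $N=\mathcal N(r)$ is exposed under $\mathbb P_0$. Let $\mathbb P$ extend $\mathbb P_0$ by an independent uniform $X_r$. Then $(\mathcal C,\mathbb P)$ is stiff.*

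*Proof.* For $j\in[m-1]$, put $\chi_j=m(\mathcal I[x_r=j]-\mathcal I[x_r=m])$. Then $\mathbb E\chi_j=0$ and $\mathbb E[\chi_j\bar I_{(r,j')}]=\delta_{jj'}$. By hierarchy, every $f\in\mathcal L(\mathcal C)$ can be written as

$$f=g+\sum_{j}\chi_j(x_r)\,h_j(x_N),\qquad g\in\mathcal L(\mathcal C-r).\tag{3}$$

Decompose each member $f_\alpha$ of a flex in this way, with parts $g_\alpha$ and $h_{\alpha,j}$. By (F1), for every $\gamma$ not belonging to $r$,

$$\mathbb E_0h_{\alpha,j}=0,\qquad R_{\alpha,(r,j),\gamma}=\langle h_{\alpha,j},o_\gamma\rangle.\tag{4}$$

Fix $j$, and let $Q_{\beta\gamma}=R_{\beta,(r,j),\gamma}$ for $\beta,\gamma$ not belonging to $r$. This matrix is symmetric with zero diagonal. Let $O$ have rows $o_\gamma$, written in a basis of $U$. By (4), the rows of $Q$ lie in the column space of $O$. Hence $Q=OBO^\top$ for a symmetric $B$. The zero diagonal says that $o_\gamma^\top Bo_\gamma=0$ for all $\gamma$, so exposure gives $B=0$.

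Thus $R$ vanishes whenever any index belongs to $r$. Since the $o_\gamma$ span $U$, (4) shows that every $h_{\alpha,j}$ is constant, and hence zero. So all $f_\alpha$ lie in $\mathcal L(\mathcal C-r)$. Those with $\alpha$ not belonging to $r$ form a flex of the smaller model, so they vanish. The others vanish by (F2) for the smaller model. □

*Proof of Theorem 1.* Reverse the deletions in (A2). Lemmas 1–3 and (F3) show by induction that each model along the way is stiff at generic parameters. In particular, $(\mathcal C,\mathbb P_{\theta^*})$ is stiff.

**Part (a).** For use in part (b), we allow the competing weights $\psi'$ to be nonzero complex numbers with nonzero total mass. Write $\mathbb E'$ for the resulting normalized sums, and $\mathbb E$ for expectation under $\theta^*$.

*A common field.* Let $\mathbb F=\mathbb Q(\mu^*)$, and let $\Omega$ be its algebraic closure in $\mathbb C$. By (F2), (A3) and the Jacobian criterion, $\mathbb F$ has transcendence degree $D$. Since $\mathbb F\subseteq\mathbb Q(\psi')$ and $\psi'$ has at most $D$ entries, both $\psi'$ and $\psi^*$ are transcendence bases of $\Omega$.

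The derivations $\partial_{C;v}=\psi^*_{C;v}\,\partial/\partial\psi^*_{C;v}$ extend uniquely from $\mathbb Q(\psi^*)$ to $\Omega$, and form an $\Omega$-basis of the derivations of $\Omega$. For each rational-valued function $g$ on $[m]^V$, they satisfy

$$\partial_{C;v}\,\mathbb Eg=\operatorname{Cov}(\mathcal I[X_C=v],g).$$

Hence every derivation $\delta$ satisfies $\delta\,\mathbb Eg=\mathbb E[fg]$ for all such $g$, where $f$ is a mean-zero element of $\mathcal L(\mathcal C)$ with complex coefficients. Moreover, $f=0$ only if $\delta=0$.

Let $\partial_\alpha$ be the derivation for the node parameter $\alpha$. Define $\partial'_\alpha$ in the same way from $\psi'$. Then

$$\partial_\alpha\mathbb Eg=\mathbb E[I_\alpha g]-\mu^*_{\alpha\alpha}\mathbb Eg,\qquad \partial'_\alpha\mathbb E'g=\mathbb E'[I_\alpha g]-\mu^*_{\alpha\alpha}\mathbb E'g.\tag{5}$$

*The competitor produces a flex.* Let $f_\alpha$ represent $\partial'_\alpha-\partial_\alpha$. Apply this derivation to $\mu^*_{\beta\gamma}$, which equals both $\mathbb E[I_\beta I_\gamma]$ and $\mathbb E'[I_\beta I_\gamma]$. By (5),

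$$\mathbb E[f_\alpha I_\beta I_\gamma]=\mathbb E'[I_\alpha I_\beta I_\gamma]-\mathbb E[I_\alpha I_\beta I_\gamma].$$

The right side is symmetric. It vanishes when two indices share a node, because the pairwise marginals agree. The real and imaginary parts of $(f_\alpha)$ are therefore flexes. Stiffness gives $\partial'_\alpha=\partial_\alpha$ for all $\alpha$.

Now (5) shows that $\mathbb E'g=\mathbb Eg$ implies $\mathbb E'[I_\alpha g]=\mathbb E[I_\alpha g]$. Starting from $g=1$, all products of indicators have equal expectations. So the two distributions agree on $V$.

Suppose $V'=V$. The expansion (1) is unique and no entry of $\theta^*$ is zero, so $\mathcal C\subseteq\mathcal C'$. The parameter count forces equality, and then $\theta'=\theta^*$.

**Part (b).** Let $\sigma$ be an automorphism of $\Omega$ fixing $\mathbb F$. The weights $\sigma(\psi^*)$ have pairwise marginals $\mu^*$. By the argument above, $\sigma$ fixes every $\mathbb P_{\theta^*}(x)$, and hence fixes $\psi^*$. So the entries of $\psi^*$ lie in $\mathbb F$, that is, $\psi^*=\rho(\mu^*)$ for some rational $\rho$. By (A3), this is an identity of rational functions. □

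### 3.3 Consequences for Estimation

**Corollary 1 (Consistency).** *Under (A1)–(A3), there is $\kappa>0$, depending on $(\mathcal C,\theta^*)$, with the following property. If $\tau_n\le\kappa$, then with probability at least $1-2(mp)^2e^{-2n\tau_n^2}$,*

$$\hat{\mathcal C}=\mathcal C\qquad\text{and}\qquad\|\log\rho(\hat\mu)-\theta^*\|_\infty\le\|\hat\mu-\mu^*\|_\infty/\kappa.$$

*Proof.* Fix $\mathcal C'\ne\mathcal C$ with $D(\mathcal C')\le D$. The image of $\mu_{\mathcal C'}$ is semialgebraic over $\mathbb Q$, has dimension at most $D$, and omits $\mu^*$ by Theorem 1. The points added by taking its closure form a semialgebraic set over $\mathbb Q$ of dimension less than $D$ [3, §2.8]. Each such point has transcendence degree less than $D$, so none is $\mu^*$.

There are finitely many $\mathcal C'$. We can thus choose $\kappa$ so that all these images are at distance more than $2\kappa$ from $\mu^*$. Decrease $\kappa$ until $\log\rho$ is defined and $1/\kappa$-Lipschitz within distance $\kappa$ of $\mu^*$. Both claims hold when $\|\hat\mu-\mu^*\|_\infty\le\tau_n$. Hoeffding's inequality and a union bound give the probability. □

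Taking $\tau_n=n^{-1/4}$ recovers the structure with probability tending to one, and the parameters at rate $n^{-1/2}$.

We now return to the estimator of [12]. Let $W_s(\theta)$ be the population coefficients of the unpenalized multiclass logistic regression of $X_s$ on $1$ and the indicators of all other nodes. Let $W=(W_s)_{s\in V}$.

**Corollary 2 (Nodewise Regression).** *Under (A1) and (A2), the Jacobian of $W$ has rank $D$ for almost every $\theta$. If $\mathcal C$ has a member of size at least three, then for almost every $\theta$ some regression has a nonzero coefficient on a non-neighbor.*

*Proof.* The population losses are coercive with positive definite Hessians, so $W$ is real analytic. Each claim thus needs only one parameter value. We use induction along (A2). For a triangle-free graph, the regressions are correctly specified and return $\theta$.

Now add $r$ as an independent uniform variable. Choose $\mathbb P_0$ so that the claims hold for the smaller model and $N=\mathcal N(r)$ is exposed. Perturb the log-density in a direction $f$, written as in (3). Differentiating the score equations at $W_r=0$ shows that the derivative $\dot W_r$ is obtained as follows: take the least-squares coefficients of each $h_j$ on $(1,(I_\gamma)_\gamma)$, and multiply in the index $j$ by the inverse covariance matrix of the indicators at $r$.

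By exposure, $\dot W_r=0$ forces every $h_j=0$. In such a direction $X_r$ stays independent, and the other regressions are those of the smaller model. The first claim follows by induction.

For the second claim, suppose $r\in C\in\mathcal C$ with $|C|\ge3$. Take a non-additive function of $x_{C\setminus r}$, and let $h_1\neq0$ be its least-squares residual on $1$ and the indicators in $N$. Then $f=\chi_1h_1\in\mathcal L(\mathcal C)$. If $\dot W_r$ vanished on all non-neighbors, the least-squares fit of $h_1$ on all indicators would equal its fit on those in $N$, which is zero. This contradicts exposure. If $r$ lies in no such $C$, the false edge is inherited from the smaller model. □

## 4 Lattices and Expanders

### 4.1 Assumptions

**(B1) Lattice:** Let $\nu\ge2$, and let $S\subset\mathbb Z^\nu\setminus\{0\}$ be finite, symmetric and generating. The graph $G$ has node set $(\mathbb Z/L\mathbb Z)^\nu$, and joins $x$ to $x+s$ for each $s\in S$.

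**(B2) Superposed expander:** $G=F\cup H$, where $F$ is any graph on $V$ of maximum degree at most $d$. The graph $H$ on $V$ is $K$-regular, $K\ge3$, with girth at least five. All its adjacency eigenvalues other than the largest are at most $\varepsilon K$ in absolute value.

For fixed $\varepsilon$ and large $K$, a random regular graph conditioned on girth at least five satisfies the eigenvalue condition with high probability [8].

### 4.2 Main Theorem

**Theorem 2.** *The graph $G$ is peelable in each of the following cases.*

*(a) (B1) holds, and $L\ge L_0\,m^{4|S|}$ is a multiple of a constant $L_0=L_0(S)$.*

*(b) (B2) holds with a suitable constant $\varepsilon=\varepsilon(d)>0$, and $p\ge p_0(m,d,K)$.*

*Theorem 1 therefore applies to every hierarchical model with such a graph, including the model with a factor on every clique.*

Part (a) uses a simple way to build ladders.

**Lemma 4 (Rays and Shells).** *Let disjoint paths ("rays") start at the nodes of $N$, and let $A_1,\dots,A_\ell$ be disjoint node sets ("shells"). Suppose each ray consists of a nonempty segment outside all shells, followed by nonempty segments in $A_1,\dots,A_\ell$ in that order. Suppose that, for each $j$, the segments in $A_j$ lie in one component of the graph induced on $A_j$. Then $N$ has a ladder of length $\ell$.*

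*Proof.* Take the initial segments as the $B_{i,0}$. Grow the segments in $A_j$ into a partition of their component into connected sets $B_{i,j}$. □

Part (b) uses two published results. A *separation* is a partition $(A,T,A')$ of the nodes with no edge between $A$ and $A'$. A *clique minor of order $h$* is a collection of $h$ disjoint, connected, pairwise adjacent node sets, called branch sets.

**Lemma 5 (Alon, Seymour and Thomas [1]).** *A graph on $n'$ nodes with no clique minor of order $h$ has a separation with $|T|\le h^{3/2}\sqrt{n'}$ and $|A|,|A'|\le2n'/3$.*

**Lemma 6 (Robertson and Seymour [18, §5]).** *Let $Z$ consist of $2t$ distinct nodes, grouped into $t$ pairs, and fix a clique minor of order at least $3t$. Suppose no separation has $|T|<2t$, $Z\subseteq A\cup T$, and a branch set inside $A'$. Then the pairs can be joined by $t$ disjoint paths.*

*Proof of Theorem 2.* In both parts we start from an induced triangle-free subgraph and add nodes one at a time. We check that the neighbors already present are anchored.

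**Part (a).** Choose $g_1,\dots,g_\nu\in S$ to maximize $|\det(g_1,\dots,g_\nu)|$. By linearity in each argument, we may take them to be extreme points of the convex hull of $S$. By Cramer's rule, every element of $S$ has coordinates in $[-1,1]$ in this basis.

Put $\Lambda=\mathbb Zg_1+\mathbb Zg_2$. Since $g_1$ is extreme, $S$ cannot contain both $g_1+g_2$ and $g_1-g_2$. After possibly changing the sign of $g_2$, the set $S\cap\Lambda$ consists of $\pm g_1,\pm g_2$ and perhaps $\pm(g_1+g_2)$. We also have:

$$\text{each coset of }\mathbb Zg_i\text{ contains at most two points of }S.\tag{6}$$

Indeed, three such points would have the form $x,\ x+g_i,\ x+2g_i$. Then $g_i$ is the midpoint of $-x$ and $x+2g_i$. Extremality gives $x=-g_i$, so $0\in S$, a contradiction.

*Coordinates.* Write $\mathbb Z^\nu=\Gamma\oplus\Gamma'$, where $\Gamma=\mathbb Z^\nu\cap\operatorname{span}_{\mathbb R}(g_1,g_2)$. Let $\pi$ be the linear map with $\pi(g_1)=(1,0)$, $\pi(g_2)=(0,1)$ and $\pi(\Gamma')=0$. Let $L_0$ be a sufficiently large multiple of $3[\Gamma:\Lambda]$, so that $L\Gamma\subseteq3\Lambda$.

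Call the cosets of the image of $\Lambda$ in the torus *planes*. Each plane induces a periodic square or triangular lattice, with *rows* in direction $g_1$ and *columns* in direction $g_2$. When adding a node $r$, we use the coordinates $\pi(x-r)$. These are defined modulo $\pi(L\Gamma)$, so they are unambiguous in a box of radius proportional to $L$. In this box, each plane is a copy of a translate of $\mathbb Z^2$. Our shells will have bounded width, so $m^{4|S|}$ of them fit when $L_0$ is large.

*The first plane.* A square plane is triangle-free and serves as the starting graph. For a triangular plane, color $(a,b)$ by $a+b\bmod3$. Start with the bipartite graph on colors $1$ and $2$, and add the nodes of color $0$ in any order.

Place the new node at $(0,0)$. The path $(1,0),(2,0),(3,1),(4,1),\dots$, with steps alternating between $(1,0)$ and $(1,1)$, avoids color $0$ and stays in the sector $0\le b<a$. Its six images under powers of the rotation $(a,b)\mapsto(a-b,a)$ are disjoint rays from the six neighbors, and they also avoid color $0$.

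Let $A_j$ consist of the present nodes at triangular-lattice distance $3j-1$, $3j$ or $3j+1$ from the origin. The lattice nodes at distance $3j$ form a cycle meeting every ray. Each node of color $0$ on this cycle can be bypassed through its six neighbors, which lie in $A_j$. So Lemma 4 applies.

*The other planes.* Order the planes so that each is adjacent to an earlier one. Add each plane row by row, and each row node by node. Suppose $r$ is being added to the plane $\mathcal P$, and let $\mathcal P'$ be an earlier adjacent plane. We assign rays to the present neighbors of $r$ as follows.

1. A neighbor in a completed plane follows its column. By (6), a column holds at most two neighbors. If it holds two, their rays run away from each other.
2. A neighbor in a completed row of $\mathcal P$ follows that row, in the same manner.
3. The only other possible neighbors are $r\pm g_1$. Let $a^+$ and $a^-$ be neighbors of $r$ in $\mathcal P'$ with the largest and smallest first coordinates. From $r\pm g_1$, step to $a^\pm\pm g_1$ and go up that column. These two columns are distinct and contain no neighbor of $r$.

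The rays are disjoint. Put $b=\lceil\max_{s\in S}\|\pi(s)\|_\infty\rceil$ and $\omega=2b+4$. Let $A_j$ consist of the present nodes with

$$j\omega\le\|\pi(x-r)\|_\infty<(j+1)\omega.$$

Each ray crosses these shells in order, and each completed plane meets $A_j$ in a connected square annulus.

Every completed plane and every ray contains a node of norm in $[j\omega+b+1,\ j\omega+b+2)$. All present neighbors of such a node lie in $A_j$. Moreover, if two planes are adjacent, every node of one has a neighbor in the other. Hence adjacent completed planes are joined within $A_j$, and the rays in $\mathcal P$ are joined to $\mathcal P'$ within $A_j$. The completed planes form a connected system, so Lemma 4 applies.

**Part (b).** Put $\eta=1/(4(d+1)^3)$, and take $\varepsilon\le\eta/4$ sufficiently small. Since $H$ has an eigenvalue at most $-1$, we have $K\ge1/\varepsilon$. So $K$ is large in terms of $d$.

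*The starting graph.* Give the nodes independent uniform labels. Let $B$ consist of the nodes whose label is smaller than those of all their $F$-neighbors. Among the $H$-neighbors of any node, we can select at least $K/(d^2+1)$ with disjoint closed $F$-neighborhoods. These belong to $B$ independently, each with probability at least $1/(d+1)$.

By the Chernoff bound, a given node has fewer than $2\eta K$ $H$-neighbors in $B$ with probability at most $e^{-\eta K/2}$. Each such event shares labels with at most $K^2(d+1)^2$ others. By the Lovász local lemma [2], some choice of $B$ avoids them all. Fix this choice. Then $|B|\ge2\eta p$, and $G[B]=H[B]$ is triangle-free.

*Expansion.* From here on, edges and distances refer to $H$. The expander mixing lemma [2] states that $\big|e(A,A')-K|A||A'|/p\big|\le\varepsilon K\sqrt{|A||A'|}$. It gives two facts.

- **(E1)** If $A\neq\emptyset$ and all its nodes have at least $\eta K$ neighbors in a common set of size at most $2|A|$, then $|A|>\varepsilon p$.
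- **(E2)** Any two sets of size greater than $\varepsilon p$ are joined by an edge.

*The ladder.* It suffices to show that, for $r\notin B$, every nonempty set $N=\{s_1,\dots,s_k\}$ of $G$-neighbors of $r$ is anchored in $H[B\cup N]$. The nodes outside $B$ can then be added in any order.

Let $\ell=m^{4k}$, and note that $k\le K+d$. For large $p$, choose centers $c_{i,j}\in B$, for $i\le k$ and $1\le j\le\ell$, at distance at least five from each other and from $N$. Choose four neighbors in $B$ of each center, called its leaves. Let $Y$ consist of $N$, the centers and the leaves.

Since $H$ has no four-cycle, a node other than $r$ has at most $d+1$ neighbors in $N$. It has at most four among the centers and leaves. As $d+5\le\eta K$, it has at least $\eta K$ neighbors in $B\setminus Y$.

Pair each $s_i$ with a leaf of $c_{i,1}$. For each edge of the $k\times\ell$ grid, pair a leaf of one of the corresponding centers with a leaf of the other, using no leaf twice. Let $Z$ be the set of paired nodes, and let $H'$ be $H[B\cup N]$ with the centers deleted. Disjoint paths joining the pairs in $H'$ would give a subdivided grid attached to $N$, and hence a ladder of length $\ell$. We check the hypotheses of Lemma 6.

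In any separation of $H'$, a nonempty side of size at least $|T|$ has size greater than $\varepsilon p$, by (E1). By (E2), this cannot hold for both sides. Lemma 5 therefore gives a clique minor of order $2|Z|$ when $p$ is large.

Suppose a separation has $|T|<|Z|$, $Z\subseteq A\cup T$, and a branch set inside $A'$. Every branch set avoiding $T$ then lies in $A'$. So $|A'|>|T|$, and hence $|A'|>\varepsilon p$. On the other side, $A$ is nonempty, and each of its nodes has at least $\eta K$ neighbors in $(A\cup T)\setminus Z$. This set is smaller than $A$, so (E1) gives $|A|>\varepsilon p$. This contradicts (E2), and Lemma 6 supplies the paths. □

## 5 Examples

These examples show what can fail without each hypothesis.

**Connectivity:** Consider a triangle carrying a three-way factor, attached at one node to a path, as in the experiments of [12]. Replace the law of the triangle by another positive law with the same pairwise marginals, and keep the conditional law of the path. The result lies in the same model and has the same $\mu$. So the factor is not identifiable, however long the path is.

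**Genericity:** The distribution proportional to $\exp\{t\,\mathcal I[x_1+x_2+x_3\equiv0\bmod m]\}$ has uniform pairwise marginals for every $t$. Every model containing a three-way factor therefore has exceptional parameters.

**Parsimony:** The population pairwise maximum likelihood fit always matches $\mu^*$, so some restriction on competitors is needed. Suppose (A1)–(A3) hold and the truth has $D_{\ge3}>0$ parameters of order at least three. By Theorem 1, this fit has more than $D$ parameters. It therefore has more than $D_{\ge3}/(m-1)^2$ false edges, however weak the higher-order factors are.

**Size:** Take $S=\{s\in\mathbb Z^2:0<\|s\|_\infty\le a\}$, with a factor on every clique. Then $D\ge m^{(a+1)^2}-1\ge m^{|S|/4}$, while $\mu$ has at most $m^2L^4$ entries. Identifiability requires $L\ge m^{|S|/16-1/2}$. Exponential dependence on $|S|$ in Theorem 2(a) is thus unavoidable.
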